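# How Much Convexity Do First and Second-Order Approximations Need? Sharp Rank Thresholds for Derivate Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient conditions for firm efficiency accept nonconvex approximations, but the usual constructions of approximations from Jacobians and Hessians end with a convex hull. We determine how much of this convexification is needed for Warga's derivate containers. For mappings from $\mathbb R^n$ to $\mathbb R^m$, all compact containers that are convex along segments of rank at most $r$ are first-order approximations if and only if $r\ge\min\{n,m-1\}$. The analogous second-order statement holds if and only if $m=1$ or $r\ge n$. Below these thresholds, our examples pass the sufficient tests at points that are not even locally weakly efficient. The positive first-order result rests on a mean value theorem in which all the averaged operators have the same scalarization in one direction.

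**Key Words.** First and second-order approximations, derivate containers, mean value theorem, rank convexity, firm efficiency.

**AMS Classification.** 90C29, 49J52, 26B05, 55R40.

## 1. Introduction

Let $X$ be a normed space, $S\subseteq X$ and $f:X\to Y=\mathbb R^m$, where $Y$ is ordered by a closed convex cone $C$ with interior points. Consider the problem

$$\text{Min } f(x),\quad\text{s.t. } x\in S.\tag{1.1}$$

Khanh and Tuan [1] obtained optimality conditions for (1.1) in terms of the approximations of [2] and [3]. Their first-order sufficient condition requires $Mv\notin -C$ for all nonzero tangent vectors $v$ and all operators $M$ in an approximation. For $m\ge2$ this property can be lost on taking the convex hull, so it matters that approximations may be nonconvex. However, the general sources of approximations in [1, Propositions 2.2 and 2.3] are all convex: Clarke's Jacobian and Hessian, and convex hulls of approximate Jacobians and Hessians. We ask how far the convexity can be reduced.

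We study this question for Warga's derivate containers [4]-[6]. These are sets that nearly contain the derivatives of some smoothing of $f$. They include Clarke's Jacobian and need not be convex. Call a set *rank-$r$ convex* if it contains the segment between any two of its elements whose difference has rank at most $r$. For $X=\mathbb R^n$, the table gives the least $r$ for which every compact rank-$r$ convex container yields an approximation.

| | $m=1$ | $m\ge2$ |
|---|---|---|
| First order | $0$ | $\min\{n,m-1\}$ |
| Second order | $0$ | $n$ |

The same numbers decide when containers may be used in the sufficient conditions of [1, Theorems 3.4 and 4.7]. For two objectives, rank-one segments thus suffice at first order in every dimension, while at second order no rank can be left out.

The main point is the value $m-1$. Mean value theorems for nonsmooth vector mappings, such as [7, Proposition 2.6.5] and that of [8], use a full convex hull. McLeod [9] showed that $m$ derivatives along the segment suffice for a $C^1$ mapping. We show that, if points off the segment and a controlled error are allowed, the $m$ operators can also be required to satisfy $a^TM_1=\dots=a^TM_m$ for some $a\neq0$. We know of no earlier formula with this property.

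The closest results that avoid convexity are injectivity theorems for $n=m$: Warga's inverse function theorem [4], and the global inversion theorems of Nollet and Xavier [10] and Balreira [11]. From [10] and [11] we take the idea of joining two points inside the level sets of a whole family of scalarizations. We combine it with a covering argument of Lusternik–Schnirelmann type. Convexity along restricted directions, and quadratic forms with that property, come from the calculus of variations; see [12].

Section 2 collects the definitions and the quoted results. Sections 3 and 4 treat the first and the second order.

The space $Y$ carries the Euclidean norm $|\cdot|$, and $C^*$ is the positive polar of $C$. We write $L(X,Y)$ and $B_s(X,Y)$ for the continuous linear and symmetric bilinear mappings. The rank of $N\in B_s(X,Y)$ is that of $x\mapsto N(x,\cdot)$. For $a\in Y$ and $p\in X^*$, put $(a^TM)(x)=\langle a,Mx\rangle$ and $(a\otimes p)(x)=p(x)a$; the form $a^TN$ is defined likewise. The sum of a set $K$ and the closed ball of radius $\varepsilon$ is $K_\varepsilon$. The first coordinate vectors of $\mathbb R^n$ and $\mathbb R^m$ are $e_1$ and $b$.

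## 2. Preliminaries

**Definition 2.1** [2, 3]. A set $A\subseteq L(X,Y)$ is a *first-order approximation* of $f$ at $x_0$ if
$$f(x_0+h)-f(x_0)\in Ah+o(\|h\|).$$
For $f$ Fréchet differentiable at $x_0$ and $B\subseteq B_s(X,Y)$, the pair $(f'(x_0),B)$ is a *second-order approximation* if
$$f(x_0+h)-f(x_0)-f'(x_0)h\in B(h,h)+o(\|h\|^2).$$

We use Warga's notion in the following form; compare [4]-[6].

**Definition 2.2**

(i) $K\subseteq L(X,Y)$ is a *container* of $f$ at $x_0$ if, for each $\varepsilon>0$, there are an open ball $\Omega$ about $x_0$ and $C^1$ mappings $f_j:\Omega\to Y$ converging uniformly to $f$, with $f_j'(\Omega)\subseteq K_\varepsilon$.

(ii) Let $f$ be $C^1$ near $x_0$. Then $K\subseteq B_s(X,Y)$ is a *second-order container* if, for each $\varepsilon>0$, there are such a ball and $C^2$ mappings $f_j$ with $f_j\to f$, $f_j'\to f'$ uniformly and $f_j''(\Omega)\subseteq K_\varepsilon$.

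For $X=\mathbb R^n$, mollification shows that Clarke's Jacobian of a locally Lipschitz mapping and Clarke's Hessian of a $C^{1,1}$ mapping are compact convex containers of the respective orders. More generally, let equi-Lipschitz $C^1$ mappings $f_s$ converge uniformly to $f$ as $s\downarrow0$. Then the cluster points of $f_s'(x)$ as $(x,s)\to(x_0,0)$ form a compact container, which need not be convex.

**Definition 2.3.** The *slices* of $K\subseteq L(X,Y)$ are the sets
$$K(a,p)=\{M\in K:a^TM=p\},\qquad |a|=1,\ p\in X^*.$$
The *slice hull* $\operatorname{sco}K$ consists of the convex combinations of $m$ elements of $K$ that lie in a common slice.

For $m=1$ we have $\operatorname{sco}K=K$. For $m=2$, the slice hull adds to $K$ only the rank-one segments with endpoints in $K$.

**Proposition 2.4**

(i) *If $K$ is rank-$(m-1)$ convex, then $\operatorname{sco}K=K$.*

(ii) *If $K$ is compact, so is $\operatorname{sco}K$. Moreover, for each $\theta>0$ there is $\varepsilon>0$ with $\operatorname{sco}(K_\varepsilon)\subseteq(\operatorname{sco}K)_\theta$.*

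**Proof.** (i) Differences of elements of $K(a,p)$ have range in $a^\perp$, so each slice is convex.

(ii) Take a sequence of elements of $\operatorname{sco}(K_{\varepsilon_j})$ with $0\le\varepsilon_j\to0$. Along a subsequence, their weights, their $m$ operators and their unit vectors $a$ converge. The limit therefore belongs to $\operatorname{sco}K$. Both assertions follow. □

Let $x_0\in S$. We write $x_0\in\mathrm{LWE}(f,S)$ (local weak efficiency) if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$. We write $x_0\in\mathrm{LFE}(k,f,S)$ (local firm efficiency of order $k$) if $d(f(x)-f(x_0),-C)\ge c\|x-x_0\|^k$ for some $c>0$ and all $x\in S$ near $x_0$.

The tangent sets $T(S,x_0)$, $T^2(S,x_0,v)$ and $T''(S,x_0,v)$ consist, respectively, of the limits of
$$\frac{x_j-x_0}{t_j},\qquad\frac{x_j-x_0-t_jv}{t_j^2/2},\qquad\frac{x_j-x_0-t_jv}{t_jr_j/2},$$
where $x_j\in S$ and $t_j$, $r_j$, $t_j/r_j\to0^+$. For compact approximations, the sufficient conditions of Khanh and Tuan read as follows.

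**Proposition 2.5** [1, Theorems 3.4 and 4.7]. *Let $X=\mathbb R^n$.*

(i) *If a compact first-order approximation $A$ satisfies*

**(S1)** $Mv\notin-C$ *for all $M\in A$ and $v\in T(S,x_0)\setminus\{0\}$,*

*then $x_0\in\mathrm{LFE}(1,f,S)$.*

(ii) *Let $(f'(x_0),B)$ be a second-order approximation with $B$ compact, and suppose that*

**(S2)** *for each $v\in T(S,x_0)\setminus\{0\}$ with $f'(x_0)v\in-C$, the cone $-\operatorname{cl}\operatorname{cone}(C+f'(x_0)v)$ contains none of the points*
$$f'(x_0)w+2N(v,v),\quad w\in T^2(S,x_0,v)\cap v^\perp,\ N\in B,$$
$$f'(x_0)w,\quad w\in T''(S,x_0,v)\cap v^\perp\setminus\{0\}.$$

*Then $x_0\in\mathrm{LFE}(2,f,S)$.*

We also need standard facts on Stiefel–Whitney classes. Cohomology has coefficients in $\mathbb Z_2$.

**Proposition 2.6** (see [13]). *Let $\gamma$ be the tautological line bundle over $\mathbb{RP}^\nu$, $\nu\ge1$, and let $\alpha=w_1(\gamma)$.*

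(i) *Let $E$ be a vector bundle of rank $k\ge1$ over an open set $U\subseteq\mathbb{RP}^\nu$, with $\gamma|_U\oplus E$ trivial. Then $w_k(E)=\alpha^k|_U$. This class is the pull-back by the zero section of the Thom class in $H^k(E,E\setminus0)$. It vanishes if $E$ has a nowhere zero section.*

(ii) *$\alpha^\nu\ne0$. Hence, by the relative cup product, there is no open cover $\{U,V\}$ of $\mathbb{RP}^\nu$ with $\alpha^k|_U=0$ and $\alpha^{\nu-k}|_V=0$.*

## 3. First-order approximations for problem (1.1)

### 3(a). Convexification inside slices suffices

**Theorem 3.1.** *Let $X$ be finite dimensional, $x\neq z$ in $X$ and $\ell>0$. Let $g$ be a $C^1$ mapping into $\mathbb R^m$ on a neighborhood of $D=\{y:d(y,[x,z])\le\ell\}$, and put*
$$\omega=\max_{0\le t\le1}\big|g((1-t)x+tz)-(1-t)g(x)-tg(z)\big|.$$
*For each $\varepsilon>\omega/\ell$ there are a unit vector $a$, a functional $p\in X^*$, points $y_1,\dots,y_m\in D$ and convex weights $\lambda_1,\dots,\lambda_m$ such that*
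$$\|a^Tg'(y_i)-p\|\le\varepsilon,\qquad g(z)-g(x)=\sum_{i=1}^m\lambda_iM_i(z-x),$$
*where $M_i=g'(y_i)-a\otimes(a^Tg'(y_i)-p)$. In particular, $a^TM_i=p$ and $\|M_i-g'(y_i)\|\le\varepsilon$ for all $i$.*

**Proof.** For $m=1$ this follows from the classical mean value theorem. Let $m\ge2$ and $n=\dim X$, and suppose that the conclusion fails. After a translation and the subtraction of an affine mapping, we may assume that $x=0$ and $g(0)=g(z)=0$. Fix $c$ with $\omega/\ell<c<\varepsilon$.

Let $\Sigma$ be a Euclidean unit sphere in the space
$$\{\xi=(a,p)\in\mathbb R^m\times X^*:p(z)=0\},$$
and let $\mathbb P=\Sigma/\pm=\mathbb{RP}^{m+n-2}$. For $\xi\in\Sigma$ put
$$u_\xi(y)=\langle a,g(y)\rangle-p(y),\qquad\mu(\xi)=\min_{y\in D}\|u_\xi'(y)\|.$$
Then
$$u_\xi(0)=u_\xi(z)=0,\qquad|u_\xi(tz)|\le\omega|a|\quad(0\le t\le1).\tag{3.1}$$
The open sets
$$U=\{[\xi]:\mu(\xi)<\varepsilon|a|\},\qquad V=\{[\xi]:\mu(\xi)>c|a|\}$$
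cover $\mathbb P$, since $c<\varepsilon$ and $\mu(0,p)=\|p\|>0$.

*Step 1: $\alpha^{m-1}|_U=0$.* For $[\xi]\in U$ we have $a\neq0$. Let $\Pi_a$ be the orthogonal projection onto $a^\perp$, and consider the nonempty compact set
$$D(\xi)=\{y\in D:\|u_\xi'(y)\|\le\varepsilon|a|\}.$$

We claim that $0\notin\operatorname{co}\{\Pi_ag'(y)z:y\in D(\xi)\}$. Otherwise, Carathéodory's theorem in $a^\perp$ gives $m$ points $y_i\in D(\xi)$ and weights with $\sum\lambda_i\Pi_ag'(y_i)z=0$. Rescale $\xi$ so that $|a|=1$. Since $p(z)=0$, we have $M_iz=\Pi_ag'(y_i)z$, and the conclusion of the theorem holds. This proves the claim.

By separation, some $s\in\mathbb R^m$ satisfies
$$\langle s,\Pi_ag'(y)z\rangle>0\quad\text{for all }y\in D(\xi).\tag{3.2}$$
The same $s$ works near $[\xi]$, because $D$ is compact and $D(\cdot)$ has closed graph. Condition (3.2) is convex in $s$, so a partition of unity gives a continuous $s:U\to\mathbb R^m$ satisfying it everywhere. As $D(\xi)\neq\emptyset$, the vector $\Pi_as([\xi])$ never vanishes.

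Thus the bundle $E_1$ over $U$ with fibers $a^\perp$ has a nowhere zero section. The map $(a,p)\mapsto a$ identifies $\gamma|_U$ with the orthogonal complement of $E_1$. Proposition 2.6(i) now gives $\alpha^{m-1}|_U=0$.

If $n=1$, then $V=\emptyset$ by (3.1) and Rolle's theorem, and Step 1 already contradicts $\alpha^{m-1}\ne0$. Assume from now on that $n\ge2$.

*Step 2: paths in the level sets.* Let $\widetilde V\subseteq\Sigma$ be the preimage of $V$. At each $(\xi,y)\in\widetilde V\times\operatorname{int}D$, some vector $W$ satisfies
$$\|W\|\le1,\qquad u_\xi'(y)W>c|a|.\tag{3.3}$$
The same vector works nearby, and (3.3) is convex in $W$. A partition of unity therefore gives a smooth field $W(\xi,y)$ satisfying (3.3). Replacing it by $\frac12(W(\xi,y)-W(-\xi,y))$, we make it odd in $\xi$.

For $t\in[0,1]$, solve $\dot y=W(\xi,y)$ with $y(0)=tz$. The speed is at most $1$, so $y(\tau)$ exists for $|\tau|<\ell$. By (3.1) and (3.3), the function $\tau\mapsto u_\xi(y(\tau))$ is strictly increasing and has a zero $\tau(\xi,t)$ with
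$$|\tau(\xi,t)|\le\omega/c<\ell.$$
This bound and the uniqueness of the zero show that $\tau(\xi,t)$ is continuous.

Put $\sigma_t(\xi)=y(\tau(\xi,t))$. Replacing $\xi$ by $-\xi$ reverses time and leaves this point unchanged. We obtain a homotopy
$$i_t:V\to Z:=\{([\xi],y)\in V\times D:u_\xi(y)=0\},\qquad i_t([\xi])=([\xi],\sigma_t(\xi)).$$
By (3.1), $\sigma_0\equiv0$ and $\sigma_1\equiv z$.

*Step 3: $\alpha^{n-1}|_V=0$.* Let $E_2$ be the bundle over $V$ with fibers $\ker u_\xi'(0)$. It has rank $n-1$. The lines $\mathbb RW(\xi,0)$ form a complement to $E_2$ in $V\times X$. This complement is isomorphic to $\gamma|_V$, since $W(\cdot,0)$ is odd and nowhere zero. Hence $w_{n-1}(E_2)=\alpha^{n-1}|_V$.

Choose $\delta\in(0,\ell)$ such that $|g(y)-g'(0)y|\le\frac c2\|y\|$ for $\|y\|<\delta$. Put $Z_0=V\times\{0\}$ and $O=\{([\xi],y)\in Z:\|y\|<\delta\}$. Define $\pi:O\to E_2$ by
$$\pi([\xi],y)=\Big([\xi],\ y-\frac{u_\xi'(0)y}{u_\xi'(0)W(\xi,0)}\,W(\xi,0)\Big).$$
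This expression is even in $\xi$. On $O$ we have
$$|u_\xi'(0)y|=|u_\xi'(0)y-u_\xi(y)|\le\tfrac c2|a|\,\|y\|.$$
By (3.3), the vector subtracted from $y$ has norm at most $\|y\|/2$. So $\pi$ maps the pair $(O,O\setminus Z_0)$ to $(E_2,E_2\setminus0)$.

By excision, the pull-back of the Thom class under $\pi$ is the restriction of a class in $H^{n-1}(Z,Z\setminus Z_0)$. Let $\vartheta$ be the image of that class in $H^{n-1}(Z)$. Since $\pi\circ i_0$ is the zero section, $i_0^*\vartheta=\alpha^{n-1}|_V$. Since $i_1$ takes values in $Z\setminus Z_0$, we have $i_1^*\vartheta=0$. The two maps are homotopic, so $\alpha^{n-1}|_V=0$.

Steps 1 and 3 contradict Proposition 2.6(ii). □

The error $\omega/\ell$ does not involve $\dim X$ or a bound on $g'$. This lets us treat some non-Lipschitz and infinite dimensional situations.

**Theorem 3.2.** *Let $K$ be a container of $f:X\to\mathbb R^m$ at $x_0$.*

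(i) *Assume that $\dim X<\infty$, or that $K$ is bounded and closed for pointwise convergence. Then, for each $\varepsilon>0$ and all distinct $x,z$ in some neighborhood of $x_0$,*
$$f(z)-f(x)\in\operatorname{sco}(K_\varepsilon)(z-x).$$

(ii) *If $K$ is norm compact, then $\operatorname{sco}K$ is a compact first-order approximation of $f$ at $x_0$.*

**Proof.** (i) Take mappings $f_j$ as in Definition 2.2 for $\varepsilon/3$, on a ball of radius $3\ell$ about $x_0$. Their limit $f$ is continuous there. Choose $\delta\in(0,\ell)$ such that the oscillation of $f$ on the $\delta$-ball about $x_0$ is at most $\varepsilon\ell/6$, and fix $x\neq z$ in that ball.

For large $j$, the number $\omega$ associated with $f_j$ is less than $\varepsilon\ell/3$. Also, for large $j$ there is a linear mapping $L$ with $\|L\|\le\varepsilon/3$ such that $g=f_j+L$ satisfies $g(z)-g(x)=f(z)-f(x)$. The mapping $g$ has the same $\omega$ as $f_j$, and its derivatives lie in $K_{2\varepsilon/3}$. If $\dim X<\infty$, Theorem 3.1 with $\varepsilon/3$ gives the assertion.

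In the other case, apply Theorem 3.1 on each finite dimensional subspace $E$ containing $x$ and $z$. Extend the functionals $a^Tg'(y_i)|_E-p$ to $X$ without increasing their norms. This gives operators $M_i^E\in K_\varepsilon$, weights $\lambda_i^E$ and a unit vector $a_E$ such that the functionals $a_E^TM_i^E$ agree on $E$ and
$$f(z)-f(x)=\sum_{i=1}^m\lambda_i^EM_i^E(z-x).$$
By the Banach–Alaoglu theorem, $K_\varepsilon$ is compact for pointwise convergence. Order the subspaces by inclusion and pass to a subnet on which all these objects converge. The limit operators lie in one slice of $K_\varepsilon$, and the equality persists.

(ii) Combine (i) with Proposition 2.4(ii). □

**Corollary 3.3.** *Let $X=\mathbb R^n$, and let $K$ be a compact container of $f$ at $x_0\in S$. Suppose that for each $v\in T(S,x_0)\setminus\{0\}$ and each slice $K(a,p)$ there is $c^*\in C^*$ with*
$$\langle c^*,Mv\rangle>0\quad\text{for all }M\in K(a,p).$$
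*Then $x_0\in\mathrm{LFE}(1,f,S)$.*

**Proof.** The approximation $\operatorname{sco}K$ satisfies (S1). □

For a compact convex approximation, (S1) requires one directional multiplier, in the sense of [1, Remark 3.5], that serves all operators. In Corollary 3.3 the multiplier may change from slice to slice. The next example shows that this is a real gain.

**Example 3.4.** Let $X=Y=\mathbb R^2=\mathbb C$, $C=\mathbb R^2_+$, $S=\mathbb R_+e_1$ and $x_0=0$. Put $f(0)=0$ and
$$f(x)=xe^{i\theta(\log|x|)},\qquad\theta(t)=\frac\pi4+\frac{7\pi}{12}\sin\frac t{14}.$$
Let $\Gamma$ be the set of rotations through angles in $[-\pi/3,5\pi/6]$. Since $|\theta'|<1/7$, replacing $|x|$ by $\sqrt{|x|^2+s^2}$ shows that $K=\Gamma_{1/7}$ is a container.

For rotations $P,P'$ and $|a|=1$, we have $\|a^T(P-P')\|=\|P-P'\|$. Hence each slice of $K$ lies within distance $3/7$ of a single $P\in\Gamma$. As $d(Pe_1,-C)\ge1/2$, separation provides the multipliers of Corollary 3.3, and $0\in\mathrm{LFE}(1,f,S)$.

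Now let $A$ be any convex first-order approximation. Then $\operatorname{cl}(Ae_1)$ contains $e^{-i\pi/3}$ and $e^{5\pi i/6}$, and so contains their midpoint $\frac{1-\sqrt3}4(1,1)\in-\operatorname{int}C$. Thus no convex approximation satisfies (S1).

**Remark 3.5**

(a) One cannot take $\varepsilon=0$ in Theorem 3.1, even with arbitrary points $y_i$. For the complex exponential and the endpoints $0$ and $2\pi i$, the operators $M_i$ would all equal one invertible operator, while the increment is zero.

(b) An almost everywhere inclusion for $f'$ cannot replace the container property in Theorem 3.2. On $\mathbb R$, the distance to $\{0\}\cup\{\pm1/j:j\in\mathbb N\}$ has derivative in $\{-1,1\}$ almost everywhere. It is $o(|x|)$ at $0$, so $\{-1,1\}$ is not an approximation there.

### 3(b). A smaller rank does not suffice

For a $d\times d$ matrix $G$, put
$$Q(G)=(d-1)\sum_{i,j}G_{ij}^2-(\operatorname{tr}G)^2.$$

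**Lemma 3.6.** *Let $d\ge1$.*

(i) *$Q(G)\ge0$ if $G$ is singular or $G_{11}=0$. In particular, $Q$ is convex along directions of rank at most $d-1$.*

(ii) *There are smooth functions $\psi$ and $q\ge0$ on $\mathbb R^d$, radial about $2e_1$ and supported within distance $3/4$ of that point, such that*
$$Q(\psi'')\le1-q,\qquad\Lambda:=\int_{\mathbb R}q(te_1)\,dt\ge15.$$

**Proof.** (i) If $G_{11}=0$, apply the Cauchy–Schwarz inequality to the other $d-1$ diagonal entries. A singular matrix has $G_{11}=0$ in a suitable orthonormal basis, and $Q$ is invariant under orthogonal conjugation. The convexity follows because $Q$ is a quadratic form.

(ii) We center the construction at $0$ and translate it afterwards. Take a smooth concave nondecreasing function $\beta$ on $[0,\infty)$ with $\beta(t)=2t$ near $0$ and $\beta=1$ on $[1,\infty)$. Take a smooth $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. For $\kappa>0$ and $0<\delta<1/2$, define
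$$\rho(t)=\kappa\beta(t/\delta)\chi(t),\qquad\psi(y)=-\int_{|y|}^\infty\rho(t)\,dt,\qquad q(y)=\frac{\kappa^2}{\delta^2}\,\beta'(|y|/\delta)^2.$$
Near $0$, $\psi$ is quadratic and $q$ is constant, so both are smooth.

At $|y|=t>0$, the eigenvalues of $\psi''$ are $\rho'$, once, and $\rho/t$, with multiplicity $d-1$. Therefore
$$Q(\psi'')=(d-2)\rho'^2-2(d-1)\rho'\rho/t.$$
For $t\le1/2$, concavity gives $0\le\rho'\le\rho/t$, so $Q(\psi'')\le-d\rho'^2\le-q$. For $t\ge1/2$, we have $q=0$ and $\rho=\kappa\chi$. A small $\kappa$, independent of $\delta$, makes $Q(\psi'')\le1$ there. Finally, $\Lambda=2\kappa^2\delta^{-1}\int_0^1\beta'^2\ge15$ for small $\delta$. □

Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$.

**Theorem 3.7.** *Let $m\ge2$, $d=\min\{n,m-1\}$, $C=\mathbb R^m_+$ and $S=\mathbb R_+e_1$. There are a Lipschitz mapping $f:\mathbb R^n\to\mathbb R^m$, smooth off $0$, and a compact rank-$(d-1)$ convex container $K$ of $f$ at $0$ such that*

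(a) *$f'(x)\in K$ for every $x\ne0$;*

(b) *(S1) holds at $0$ with $A=K$;*

(c) $0\notin\mathrm{LWE}(f,S)$.

**Proof.** Write $x=(y,y')\in\mathbb R^d\times\mathbb R^{n-d}$. With $\psi$ and $q$ from Lemma 3.6, put
$$\varphi(y)=-\zeta(y_1)\int_{-\infty}^{y_1}q(t,y_2,\dots,y_d)\,dt.$$
This function is smooth, has compact support in $\{y_1\ge5/4\}$, and satisfies $\partial_1\varphi\ge-q$ and $\varphi(3e_1)=-\Lambda$.

Let $\eta:\mathbb R^{n-d}\times\mathbb R\to[0,1]$ be smooth and compactly supported, with $\eta(0)=1$. Define
$$h(x,s)=\big(\eta(y',s)^2\varphi(y),\ \eta(y',s)\nabla\psi(y),\ 0\big)\in\mathbb R\times\mathbb R^d\times\mathbb R^{m-d-1}.$$
Choose $R>3$ such that $h$ is supported in $\{1<|(x,s)|<R\}$, and set
$$\Phi(x,s)=2x_1b+\sum_{j\in\mathbb Z}R^{-j}h(R^jx,R^js),\qquad f=\Phi(\cdot,0).$$
The summands have disjoint supports, and $\Phi(Rx,Rs)=R\Phi(x,s)$. So $\Phi$ is Lipschitz and is smooth off the origin.

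For an $m\times n$ matrix $M$, let $M^\flat$ be the block in rows $2,\dots,d+1$ and columns $1,\dots,d$. Let $M=\Phi_x'(x,s)$ with $(x,s)\neq0$. By scaling we may assume that $1\le|(x,s)|\le R$. Then
$$M_{11}\ge2-\eta^2q\ge1+\eta^2(1-q)\ge1+Q(\eta\psi'')=1+Q(M^\flat).$$
Hence, for a large constant $k_0$, all these derivatives lie in the compact set
$$K=\{M:\|M\|\le k_0,\ M_{11}\ge1+Q(M^\flat)\}.$$
This set is rank-$(d-1)$ convex by Lemma 3.6(i). The mappings $\Phi(\cdot,1/j)$ show that it is a container, and (a) holds.

If $M\in K$ and $Me_1=tb$, then $M^\flat$ is singular, so $t=M_{11}\ge1$. The compact set $Ke_1$ therefore misses the closed ray $-\mathbb R_+b$. It then misses $-C_0$ for a sufficiently narrow simplicial cone $C_0$ with $b\in\operatorname{int}C_0$. On the other hand, $f(0)=0$ and
$$f(3R^{-j}e_1)=R^{-j}(6-\Lambda)b\in-\operatorname{int}C_0\quad\text{for all }j.$$
So (b) and (c) hold for $C_0$. Compose $f$ and the elements of $K$ with a linear isomorphism that takes $C_0$ onto $\mathbb R^m_+$. This preserves ranks and all the other properties. □

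**Corollary 3.8.** *Fix $X=\mathbb R^n$, $Y=\mathbb R^m$ and an integer $r\ge0$. The following are equivalent.*

(a) $r\ge\min\{n,m-1\}$.

(b) *For every $f$ and $x_0$, each compact rank-$r$ convex container $K$ is a first-order approximation.*

(c) *For every problem (1.1) and each such $K$, condition (S1) with $A=K$ implies $x_0\in\mathrm{LFE}(1,f,S)$.*

**Proof.** Under (a), $K$ is convex or rank-$(m-1)$ convex, so $\operatorname{sco}K=K$. Theorem 3.2(ii) gives (b), and Proposition 2.5(i) shows that (b) implies (c). If (a) fails, Theorem 3.7 contradicts (c). □

**Remark 3.9.** Let $n\ge m-1\ge1$, and fix the values of $a_1^TM$ and $a_2^TM$ for two independent vectors $a_1,a_2$. In the container of Theorem 3.7, the resulting subset is compact and convex, because its differences have rank at most $m-2$. By (S1) and separation, it admits a multiplier as in Corollary 3.3. Thus the multiplier in that corollary may depend on one scalarized gradient, but not on two.

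## 4. Second-order approximations for problem (1.1)

In this section $X=\mathbb R^n$.

### 4(a). The rank threshold

The positive part is a routine consequence of Taylor's formula.

**Proposition 4.1.** *Let $K$ be a compact second-order container of $f$ at $x_0$. If $m=1$ or $K$ is convex, then $(f'(x_0),\frac12K)$ is a second-order approximation.*

**Proof.** Use the Lagrange remainder if $m=1$, and the integral remainder if $K$ is convex. For $x_0+h\in\Omega$, either one gives
$$f_j(x_0+h)-f_j(x_0)-f_j'(x_0)h\in\tfrac12K_\varepsilon(h,h).$$
The right side is closed. Let $j\to\infty$, and recall that $\varepsilon$ is arbitrary. □

**Theorem 4.2.** *Let $m\ge2$, $C=\mathbb R^m_+$ and $S=\mathbb R_+e_1$. There are a $C^{1,1}$ mapping $f:\mathbb R^n\to\mathbb R^m$, smooth off $0$, and a compact rank-$(n-1)$ convex second-order container $K$ of $f$ at $0$ such that*

(a) *$f''(x)\in K$ for every $x\neq0$;*

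(b) *(S2) holds at $0$ with $B=\frac12K$;*

(c) $0\notin\mathrm{LWE}(f,S)$.

**Proof.** Apply Lemma 3.6 with $d=n$. For $t_0\ge1$ put
$$I(x)=\int_{-\infty}^{x_1}(x_1-t)\,q(t,x_2,\dots,x_n)\,dt,\qquad\varphi(x)=-\zeta(x_1/t_0)I(x).$$
Then $\varphi$ is smooth with compact support in $\{x_1\ge5/4\}$. By the symmetry of $q$, we have $\varphi(3e_1)=-\Lambda$. Since $\partial_1I$ is bounded and $I=O(t_0)$ for $x_1\le4t_0$, we have $\partial_1^2\varphi=-q+O(1/t_0)$ uniformly. Fix $t_0$ so that $\partial_1^2\varphi\ge-q-1$.

Take a smooth compactly supported $\eta:\mathbb R\to[0,1]$ with $\eta(0)=1$, and put
$$h(x,s)=\big(\eta(s)^2\varphi(x),\ \eta(s)\psi(x),\ 0,\dots,0\big).$$
Choose $R>3$ such that $h$ is supported in $\{1<|(x,s)|<R\}$, and set
$$\Phi(x,s)=\tfrac32x_1^2\,b+\sum_{j\in\mathbb Z}R^{-2j}h(R^jx,R^js),\qquad f=\Phi(\cdot,0).$$
The mapping $\Phi$ is smooth off the origin and satisfies $\Phi(Rx,Rs)=R^2\Phi(x,s)$. Hence it is $C^{1,1}$, with $f(0)=0$ and $f'(0)=0$.

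Write $N^1,\dots,N^m$ for the component matrices of $N\in B_s(X,Y)$. For $N=\Phi_{xx}''(x,s)$, scaling as before gives
$$N^1_{11}\ge3-\eta^2(q+1)\ge1+\eta^2(1-q)\ge1+Q(N^2).$$
For large $k_0$, the compact set
$$K=\{N\in B_s(X,Y):\|N\|\le k_0,\ N^1_{11}\ge1+Q(N^2)\}$$
is therefore a second-order container, and (a) holds. If a bilinear mapping has rank at most $n-1$, each of its components is singular. So $K$ is rank-$(n-1)$ convex by Lemma 3.6(i).

If $N\in K$ and $N(e_1,e_1)=tb$, then $N^2_{11}=0$, and Lemma 3.6(i) gives $t\ge1$. Also $f(3e_1)=(\frac{27}2-\Lambda)b$ is a negative multiple of $b$. After a linear change of coordinates in $Y$, as in Theorem 3.7, we have
$$K(e_1,e_1)\cap(-C)=\emptyset,\qquad f(3e_1)\in-\operatorname{int}C.\tag{4.1}$$

For $v\in S\setminus\{0\}$, both second-order tangent sets of $S$ lie in $\mathbb Re_1$, so they contain no nonzero element of $v^\perp$. Since $f'(0)=0$, condition (S2) reduces to the first part of (4.1). The second part and $f(3R^{-j}e_1)=R^{-2j}f(3e_1)$ give (c). □

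**Corollary 4.3.** *Fix $X=\mathbb R^n$, $Y=\mathbb R^m$ and an integer $r\ge0$. The following are equivalent.*

(a) *$m=1$ or $r\ge n$.*

(b) *For every $f$ and $x_0$, each compact rank-$r$ convex second-order container $K$ gives a second-order approximation $(f'(x_0),\frac12K)$.*

(c) *For every problem (1.1) and each such $K$, condition (S2) with $B=\frac12K$ implies $x_0\in\mathrm{LFE}(2,f,S)$.*

**Proof.** Rank-$n$ convex sets are convex. So (a) implies (b) by Proposition 4.1, and (b) implies (c) by Proposition 2.5(ii). If (a) fails, Theorem 4.2 contradicts (c). □

### 4(b). Failure of convexification inside slices

Theorem 3.2 suggests another second-order statement, in which one averages Hessians with a common scalarization $a^TN$. Such Hessians may differ by a mapping of rank $n$, so Theorem 4.2 does not exclude it. This statement also fails for each $m\ge2$, once $n$ is large enough; $n\ge m+2$ suffices. The proof uses the dimension count familiar from multijet transversality [14].

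**Theorem 4.4.** *Let $2\le m\le n(n-3)/2$, $C=\mathbb R^m_+$ and $S=\mathbb R_+e_1$. There are a $C^{1,1}$ mapping $f:\mathbb R^n\to\mathbb R^m$ and a compact second-order container $K$ of $f$ at $0$ such that*

(a) *$N\mapsto a^TN$ is injective on $K$ for every $a\neq0$;*

(b) *(S2) holds at $0$ with $B=\frac12K$, but $0\notin\mathrm{LWE}(f,S)$.*

*Thus convexification inside slices adds nothing to $K$, and $(f'(0),\frac12K)$ is not a second-order approximation.*

**Proof.** Take $R$ and $\Phi$ from the proof of Theorem 4.2, after the change of coordinates. Let $\mathcal F$ be the Banach space of $C^3$ mappings $\Psi:\mathbb R^{n+1}\setminus\{0\}\to Y$ with $\Psi(Rz)=R^2\Psi(z)$, under the $C^3$ norm on $\{1\le|z|\le R\}$. Setting $\Psi(0)=0$ makes each $\Psi$ a $C^{1,1}$ mapping with $\Psi'(0)=0$. The mapping $H_\Psi=\Psi_{xx}''$ is $C^1$ off the origin and invariant under $z\mapsto Rz$. Put
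$$\Delta=(\mathbb R^n\times\{0,1\})\setminus\{0\},\qquad K_\Psi=H_\Psi(\Delta).$$

The set $\bigcup_{j\in\mathbb Z}R^j\Delta$ is closed in $\mathbb R^{n+1}\setminus\{0\}$. Its intersection with $\{1\le|z|\le R\}$ is compact and has image $K_\Psi$, so $K_\Psi$ is compact. The mappings $\Psi(\cdot,R^{-j})$ show that $K_\Psi$ is a second-order container of $\Psi(\cdot,0)$ at $0$.

For $\Psi$ near $\Phi$, both parts of (4.1) hold for $K_\Psi$ and $\Psi(\cdot,0)$, and (b) follows as before. It remains to show that (a) holds for a dense set of $\Psi$.

Put $k=n(n+1)/2$, so that $\dim B_s(X,Y)=mk$. Consider the closed set
$$\mathcal N=\{N:a^TN=0\text{ for some }a\text{ with }|a|=1\}.$$
It is the projection of the manifold $\mathcal M=\{(a,N):|a|=1,\ a^TN=0\}$, which has dimension $(m-1)(k+1)$. The assumption $m\le k-2n$ gives
$$2n+\dim\mathcal M<mk.\tag{4.2}$$

Let $\mathcal P$ be the set of pairs $(z,z')\in\Delta^2$ with $z'\notin\{R^jz:j\in\mathbb Z\}$, and write $J_\Psi(z,z')=H_\Psi(z)-H_\Psi(z')$. Fix a pair in $\mathcal P$. There are $\Psi_1,\dots,\Psi_{mk}\in\mathcal F$ whose differences $J_{\Psi_i}$ at this pair form a basis of $B_s(X,Y)$. To obtain them, multiply quadratic mappings of $x$ by a cutoff with small support that equals $1$ near $z$, and extend by the scaling rule. The $J_{\Psi_i}$ remain a basis on an open neighborhood $O$ of the pair in $\Delta^2$. Let $P\subseteq O$ be a compact neighborhood of the pair.

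The set
$$\mathcal G_P=\{\Psi\in\mathcal F:J_\Psi(P)\cap\mathcal N=\emptyset\}$$
is open. To see that it is dense, fix $\Psi$. The equation
$$J_\Psi(z,z')+\sum_it_iJ_{\Psi_i}(z,z')=N$$
defines $t\in\mathbb R^{mk}$ as a $C^1$ function on $O\times\mathcal M$. By (4.2), its image has measure zero. For every $t$ outside this image, $\Psi+\sum t_i\Psi_i\in\mathcal G_P$.

Countably many such sets $P$ cover $\mathcal P$. By Baire's theorem, $J_\Psi(\mathcal P)\cap\mathcal N=\emptyset$ for a dense set of $\Psi$. Any two distinct elements of $K_\Psi$ come from a pair in $\mathcal P$, so these $\Psi$ satisfy (a). □

## References

1. Khanh P-Q, Tuan N-D (2008) First and second-order approximations as derivatives of mappings in optimality conditions for nonsmooth vector optimization, Appl Math Optim 58: 147-166
2. Jourani A, Thibault L (1993) Approximations and metric regularity in mathematical programming in Banach space, Math Oper Res 18: 390-401
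3. Allali K, Amahroq T (1997) Second-order approximations and primal and dual necessary optimality conditions, Optimization 40: 229-246
4. Warga J (1976) Derivate containers, inverse functions, and controllability, in Calculus of Variations and Control Theory (Russell D-L, ed), Academic Press, New York, pp 13-46
5. Warga J (1981) Fat homeomorphisms and unbounded derivate containers, J Math Anal Appl 81: 545-560
6. Sussmann H-J (2002) Warga derivate containers and other generalized differentials, in Proceedings of the 41st IEEE Conference on Decision and Control, Las Vegas
7. Clarke F-H (1983) Optimization and nonsmooth analysis, Wiley, New York
8. Jeyakumar V, Luc D-T (1998) Approximate Jacobian matrices for nonsmooth continuous maps and $C^1$-optimization, SIAM J Control Optim 36: 1815-1832
9. McLeod R-M (1965) Mean value theorems for vector valued functions, Proc Edinburgh Math Soc 14: 197-209
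10. Nollet S, Xavier F (2002) Global inversion via the Palais–Smale condition, Discrete Contin Dyn Syst 8: 17-28
11. Balreira E-C (2010) Foliations and global inversion, Comment Math Helv 85: 73-93, arXiv:0808.0117
12. Müller S (1999) Variational models for microstructure and phase transitions, in Lecture Notes in Mathematics, Vol 1713, Springer, Berlin, pp 85-210
13. Milnor J-W, Stasheff J-D (1974) Characteristic classes, Princeton University Press, Princeton
14. Golubitsky M, Guillemin V (1973) Stable mappings and their singularities, Springer, New York
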